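# The Exact Regret Gap Between Importance Weight Aware Updates and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Weight Aware (IWA) updates replace each step of Online Gradient Descent (OGD) with the gradient flow of the current loss. Chen & Orabona (2023b) proved that this subtracts a nonnegative term from the regret bound in every round. We determine how much of this advantage survives when the regrets themselves are compared, on the same data and with the same learning rate $\eta$. For linear predictors with unit-norm features, we show that the worst-case difference per round is exactly the value of a convex problem over $2\times2$ matrices. With the hinge loss, IWA can lose exactly $\frac{(1+\eta)^2}{2(2+\eta)}$ per round to OGD, which exceeds $1/4$ however small $\eta$ is. With the squared loss and $\eta=1/\sqrt T$, IWA never gains more than $1/4+o(1)$ in total, while it can lose $\sqrt T/8-O(1)$. Finally, every generalized implicit learner that ever departs from OGD can be forced to have linearly larger regret.

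## 1. Introduction

In online convex optimization, a learner picks $x_t\in\mathbb R^d$ in round $t$, is shown a convex loss $\ell_t$, and pays $\ell_t(x_t)$. Its performance against a comparator $u$ is measured by
$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\ell_t(x_t)-\sum_{t=1}^T\ell_t(u).$$
OGD moves by $-\eta$ times a subgradient of $\ell_t$. The IWA update of Karampatziakis & Langford (2011), used in Vowpal Wabbit, instead follows the gradient flow of $\ell_t$ for time $\eta$.

Chen & Orabona (2023b) showed that, under a sign condition on the derivatives of the loss, IWA is a *generalized implicit* update. Its regret bound is therefore the bound for gradient steps minus a sum of nonnegative terms. This argument compares the two steps *at the iterates of IWA*. OGD follows a different trajectory, so the argument does not say which algorithm pays less. The natural strengthening would control
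$$\Delta_T\triangleq\mathrm{Regret}^{\mathrm{IWA}}_T(u)-\mathrm{Regret}^{\mathrm{OGD}}_T(u),$$
where both algorithms see the same sequence and use the same $\eta$. This is the difference of the two cumulative losses, so it does not depend on $u$.

**Contributions.** Let $\Gamma^+$ and $\Gamma^-$ be the suprema of $\Delta_T/T$ and $-\Delta_T/T$ over all horizons and all sequences of unit-norm features. Theorem 3.1 gives an exact formula for both, for any two memoryless update rules whose iterates can become linearly independent. Evaluating it for $\eta\in(0,1]$, with $\omega\triangleq1-e^{-\eta}$, gives Table 1.

| Loss | Largest loss per round, $\Gamma^+$ | Largest gain per round, $\Gamma^-$ |
|---|---|---|
| Hinge | $\dfrac{(1+\eta)^2}{2(2+\eta)}\to\dfrac14$ | $1+\dfrac\eta2$ |
| Squared | $\dfrac{\eta-\omega}{2(\eta+\omega-\eta\omega)}\sim\dfrac\eta8$ | $\dfrac2{(2-\eta)^2}-\dfrac2{(2-\omega)^2}\sim\dfrac{\eta^2}4$ |
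| Logistic | $\Theta(\eta)$ | $\Theta(\eta)$ |
| Exponential | $+\infty$ | $+\infty$ |

*Table 1. What IWA can lose to, or gain over, OGD. Asymptotics are for $\eta\to0$.*

Section 4 shows that the losses in the first three rows already occur at the usual tuning $\eta=1/\sqrt T$. In particular, there is a sequence in $\mathbb R^3$ on which the total hinge loss is $O(\sqrt T)$ for OGD and $\Omega(T)$ for IWA. This lower bound extends to the whole generalized implicit framework. We also give a sequence on which OGD has regret $1$, while IWA has regret $\Omega(T)$ under every learning rate schedule.

**Related Work.** Analyses of implicit updates (Kulis & Bartlett, 2010; McMahan, 2010; Campolongo & Orabona, 2020; Chen & Orabona, 2023a) bound the regret of one algorithm at a time. We know of no earlier determination of the range of $\Delta_T$. For the hinge loss, IWA coincides with the implicit update and with PA-I (Crammer et al., 2006), so our results cover these too. Among comparisons on a common sequence, Mayo (2026, Proposition 8) gives an example where an FTRL algorithm has regret $\Omega(\sqrt T)$ and Follow-the-Leader has regret $1$. Aggregation can combine two learners at little cost relative to one of them (Kapralov & Panigrahy, 2011), but it lies outside the framework studied here.

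Our tools have several precedents. Quadratic potentials are classical for the squared loss (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). Passing to Gram matrices comes from performance estimation (Drori & Teboulle, 2014). Proving that quadratic certificates are lossless by concatenating trajectories follows the idea of Megretski & Treil (1993). Bassily et al. (2020) showed that nearby subgradient trajectories can separate at rate $\eta\sqrt T$; see also Attia & Koren (2021). Our hinge construction converts such a separation into a difference of losses with a prescribed sign, without using the separation up.

## 2. Definitions and Tools

We write a symmetric $2\times2$ matrix as $[A_{11},A_{12},A_{22}]$, and set $\langle A,B\rangle=\operatorname{tr}(AB)$ and $a_+=\max(a,0)$.

Unless stated otherwise, $d\ge3$, $\eta\in(0,1]$, both algorithms start at $0$, and $\ell_t(x)=\hat\ell(\langle q_t,x\rangle)$ with $\|q_t\|=1$. A label in $\{-1,1\}$ is absorbed into the feature $q_t$, and all importance weights are $1$. Lower bounds in this setting remain valid when other norms and weights are allowed.

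A tilde marks the quantities of OGD. With *margins* $p_t=\langle q_t,x_t\rangle$ and $\tilde p_t=\langle q_t,\tilde x_t\rangle$, the updates are
$$x_{t+1}=x_t+S(p_t)\,q_t,\qquad \tilde x_{t+1}=\tilde x_t+\tilde S(\tilde p_t)\,q_t.$$
Here $\tilde S=-\eta\hat\ell'$, and $p+S(p)$ is the value at time $\eta$ of the solution of $\dot\varphi=-\hat\ell'(\varphi)$, $\varphi(0)=p$. We consider four losses.

- **Hinge:** $\hat\ell(p)=(1-p)_+$ and $S(p)=\min(\eta,(1-p)_+)$. The value $\tilde S(1)\in[0,\eta]$ is fixed arbitrarily.
- **Squared:** $\hat\ell(p)=\frac12(1-p)^2$ and $S(p)=\omega(1-p)$.
- **Logistic:** $\hat\ell(p)=\ln(1+e^{-p})$. We write $\sigma(p)=-\hat\ell'(p)=1/(1+e^p)$.
- **Exponential:** $\hat\ell(p)=e^{-p}$ and $S(p)=\ln(1+\eta e^{-p})$.

### 2.1. Generalized Implicit FTRL

We need the framework of Chen & Orabona (2023a) only for the regularizer $\frac1{2\eta}\|x\|^2$ on $\mathbb R^d$. Let $g_t\in\partial\ell_t(x_t)$, let $\ell_t^\star$ be the Fenchel conjugate of $\ell_t$, and define
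$$H_t(z)\triangleq\tfrac1{2\eta}\|x_t-\eta z\|^2+\ell_t^\star(z).$$
A *generalized implicit learner* sets $x_{t+1}=x_t-\eta z_t$, with $z_t$ chosen in any way such that $\delta_t\triangleq H_t(g_t)-H_t(z_t)\ge0$. Their main theorem gives
$$\mathrm{Regret}_T(u)\le\frac{\|u\|^2-\|u-x_{T+1}\|^2}{2\eta}+\sum_{t=1}^T\Big(\frac\eta2\|g_t\|^2-\delta_t\Big).\tag{1}$$
OGD takes $z_t=g_t$, and the implicit update minimizes $H_t$.

Chen & Orabona (2023b) prove that IWA has $\delta_t\ge0$ when $\hat\ell'$ and $\hat\ell'''$ have the same sign along the flow. This covers the squared and exponential losses, and the logistic loss at nonnegative margins. For the hinge loss, IWA is the implicit update, so its $\delta_t$ is the largest possible.

## 3. The Regret Gap of Importance Weight Aware Updates

We describe the adversary by the margins it produces. A *round* is a vector $\mathbf p=(p,\tilde p)^\top$, with steps $\mathbf s=(s,\tilde s)^\top=(S(p),\tilde S(\tilde p))^\top$. Its *payoff* and *drift* are
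$$f(\mathbf p)\triangleq\hat\ell(p)-\hat\ell(\tilde p),\qquad D(\mathbf p)\triangleq(\mathbf p+\mathbf s)(\mathbf p+\mathbf s)^\top-\mathbf p\mathbf p^\top.$$
The drift of a finite list of rounds is the sum of their drifts. A list $\mathbf p_1,\dots,\mathbf p_n$ is *playable from* a matrix $G\succeq0$ if
$$\mathbf p_i\mathbf p_i^\top\preceq G+\sum_{j<i}D(\mathbf p_j)\quad\text{for all }i.$$
A *seed* is a list that is playable from $0$ and has positive definite drift.

**Theorem 3.1.** *Let $S,\tilde S:\mathbb R\to\mathbb R$ be any functions for which a seed exists. For either choice of sign,*
$$\Gamma^\pm=\lim_{T\to\infty}\ \sup_{q_1,\dots,q_T}\frac{\pm\Delta_T}T=\sup\big\{\pm\mathbb E f:\ \mathbb E D\succeq0\big\}=\inf_{P\succeq0}\ \sup_{\mathbf p\in\mathbb R^2}\big(\pm f(\mathbf p)+\langle P,D(\mathbf p)\rangle\big),$$
*where the expectations are over finitely supported distributions on rounds.*

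Thus a quadratic potential in the two iterates always gives the right answer. The proof and its applications use two lemmas.

**Lemma 3.2.** *Let $X$ be the matrix with columns $x_t,\tilde x_t$, and let $G=X^\top X$. A unit feature with margins $\mathbf p$ exists if and only if $\mathbf p\mathbf p^\top\preceq G$. After it is played, the Gram matrix is $G+D(\mathbf p)$.*

*Proof.* If $\mathbf p=X^\top q$, then $qq^\top\preceq I$ gives $\mathbf p\mathbf p^\top\preceq G$. Conversely, this inequality says that $Xv\mapsto\langle\mathbf p,v\rangle$ is a well-defined linear functional of norm at most $1$ on the range of $X$. Represent it by a vector in that range. Since $d\ge3$, we can add a vector orthogonal to the range to obtain a unit vector $q$ with $X^\top q=\mathbf p$. The new iterates are the columns of $X+q\mathbf s^\top$, whose Gram matrix is $G+D(\mathbf p)$. ∎

So the playable lists are exactly those that the adversary can realize. We will use three consequences.

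- A list playable from $G$ is playable from every $G'\succeq G$. If its drift is positive semidefinite, it can be repeated forever.
- A list playable from $0$ can be played at any time, and its drift is positive semidefinite.
- We may replace $(x,\tilde x)$ by any two independent linear combinations of them, since this changes $G$ and $D$ by a congruence.

**Lemma 3.3.** *For IWA and OGD, a seed exists for each of the four losses.*

*Proof.* For the hinge loss, play $\mathbf p=0$ more than $1/\eta^2$ times. This gives $G=\alpha\mathbf 1\mathbf 1^\top$ with $\alpha>1$. Then play $\mathbf p=(1-\eta/2)\mathbf 1$. The vector $\mathbf p+\mathbf s=(1,1+\eta/2)^\top$ is not parallel to $\mathbf 1$, so the resulting matrix is positive definite.

For the other losses, play $\mathbf p_1=0$ and then $\mathbf p_2=\tau\mathbf s_1$, with $\tau\in(0,1)$. The drift is
$$(1-\tau^2)\mathbf s_1\mathbf s_1^\top+(\tau\mathbf s_1+\mathbf s_2)(\tau\mathbf s_1+\mathbf s_2)^\top.$$
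The coordinatewise ratios of $\mathbf s_2$ to $\mathbf s_1$ are $1+\tau S'(0)+o(\tau)$ and $1+\tau\tilde S'(0)+o(\tau)$. Hence a small $\tau$ gives a seed whenever $S'(0)\ne\tilde S'(0)$.

These derivatives are $-\omega$ and $-\eta$ for the squared loss, and $-\eta/(1+\eta)$ and $-\eta$ for the exponential loss. For the logistic loss, differentiating the flow in its initial point and using $0<S(0)\le\eta/2$ gives
$$S'(0)=\frac{\sigma(S(0))}{\sigma(0)}-1=-\tanh\frac{S(0)}2>-\frac\eta4=\tilde S'(0).\qquad∎$$

*Proof of Theorem 3.1.* No property of $f$ is used, so we treat the plus sign. Let $\gamma=\sup\{\mathbb Ef:\mathbb ED\succeq0\}$. The drifts of an actual sequence sum to a Gram matrix. Its empirical distribution is therefore feasible, and $\Delta_T\le\gamma T$.

Conversely, take a feasible distribution. Mix in a small amount of the empirical distribution of a seed, so that $\mathbb ED\succ0$, and then perturb the probabilities to be rational. This gives a list with positive definite drift and with average payoff arbitrarily close to the original one. Enough repetitions of the seed make this list playable, and it can then be repeated forever. The seeds and the last incomplete repetition contribute $O(1)$ as $T\to\infty$. This proves the first two equalities.

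For $P\succeq0$ and a feasible distribution, $\mathbb Ef\le\mathbb E[f+\langle P,D\rangle]$. Hence the infimum is at least $\gamma$.

Suppose now that $\gamma<\infty$. The convex hull of the points $(f(\mathbf p),D(\mathbf p))$ is disjoint from the open convex set $\{(a,M):a>\gamma,\ M\succ0\}$. Separating them gives $\alpha\ge0$ and $P\succeq0$, not both zero, such that $\alpha f+\langle P,D\rangle\le\alpha\gamma$ for every round. If $\alpha=0$, summing over a seed gives a contradiction. So $P/\alpha$ attains the value $\gamma$. ∎

The last expression in Theorem 3.1 does not change if we take the closure of the set of pairs $(f,D)$. Lower bounds may therefore use one-sided limits of rounds. We write $1^+$ and $1^-$ for a margin tending to $1$ from above and from below.

### 3.1. Examples of Losses and Their Gaps

**Theorem 3.4.** *For IWA and OGD, $\Gamma^+$ and $\Gamma^-$ are as in Table 1. For the logistic loss, $|\Delta_T|\le6\eta T$ on every sequence.*

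We prove this one loss at a time. The hinge and logistic losses use the same potential. Set
$$k=\frac2{2+\eta},\qquad \epsilon=1-k=\frac{k\eta}2,$$
and let $P_0$ be the matrix of the quadratic form $\|x-k\tilde x\|^2/(2\eta\epsilon)$. Then
$$F\triangleq f+\langle P_0,D\rangle=f+\frac{(p-k\tilde p+s-k\tilde s)^2-(p-k\tilde p)^2}{2\eta\epsilon}.\tag{2}$$

**Hinge loss.** *Upper bound on $\Gamma^+$.* Put $a=1-p$ and $b=1-\tilde p$, and fix $a$. For $b<0$, $F$ is affine in $b$ with slope $ks/(\eta\epsilon)\ge0$. For $b>0$, its slope is
$$-1+\frac{k(s-k\eta)}{\eta\epsilon}\le-1+k<0.$$
So it suffices to consider $b=0$ with an arbitrary $\tilde s\in[0,\eta]$. There $|\epsilon-k\tilde s|\le\epsilon$, and (2) gives
$$F\le a_++\frac{(\epsilon+|a-s|)^2-(\epsilon-a)^2}{2\eta\epsilon}.$$
For $a\le0$, we have $s=0$ and the right side vanishes. For $a\ge\eta$, we have $s=\eta$ and the right side is constant, because its slope is $1+(2\epsilon-\eta)/(\eta\epsilon)=0$. For $0\le a\le\eta$, we have $s=a$ and the right side equals
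$$\frac{(1+\eta)a}\eta-\frac{a^2}{2\eta\epsilon}\le\frac{\epsilon(1+\eta)^2}{2\eta}=\frac{(1+\eta)^2}{2(2+\eta)}\triangleq\pi.$$

*Lower bound on $\Gamma^+$.* Use the coordinates $(\tilde x,\tilde x-x)$. Consider the following rounds, all with $p=1-a$. Each has payoff $a$, and has margins $(1,a)$ in these coordinates.

| Round | $\tilde p$ | Margins after the update | Drift |
|---|---|---|---|
| $\mathsf A(a)$, $0\le a\le\eta$ | $1^+$ | $(1,0)$ | $[0,\ -a,\ -a^2]$ |
| $\mathsf B(a)$, $0\le a\le\eta$ | $1^-$ | $(1+\eta,\eta)$ | $[2\eta+\eta^2,\ \eta+\eta^2-a,\ \eta^2-a^2]$ |
| $\mathsf C(a)$, $a\ge\eta$ | $1^-$ | $(1+\eta,a)$ | $[2\eta+\eta^2,\ \eta a,\ 0]$ |

Let
$$a=\frac{\eta(1+\eta)}{2+\eta},\qquad \Lambda=\frac a\eta-\pi=\frac{1-\eta^2}{2(2+\eta)}\ge0.$$
For $M\ge\eta$, give masses $1-\pi$, $\pi$ and $\Lambda/M$ to $\mathsf A(a)$, $\mathsf B(a)$ and $\mathsf C(M)$. Since $a^2=2\pi\eta^2/(2+\eta)$, the weighted drift is
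$$\pi\Big[\eta(2+\eta),\ \eta^2,\ \frac{\eta^3}{2+\eta}\Big]+\frac\Lambda M\big[\eta(2+\eta),\,0,\,0\big].$$
Both matrices are positive semidefinite, as the first has determinant zero and a positive diagonal. The weighted payoff is $a+\Lambda=\pi$. The total mass tends to $1$ as $M\to\infty$, so $\Gamma^+\ge\pi$.

*The value of $\Gamma^-$.* The potential $\|\tilde x\|^2/(2\eta)$ gives $\Gamma^-\le1+\eta/2$, because
$$-f+\frac{\tilde s(2\tilde p+\tilde s)}{2\eta}\le b_++\frac{\tilde s}\eta(1-b)+\frac\eta2=\frac{\tilde s}\eta+\frac\eta2.$$
For the lower bound, return to the original coordinates. The round $(1+\eta/2,1^-)$ has payoff $0$ and drift $(1+\eta/2)[0,\eta,2\eta]$. The round $(0,-M)$ has payoff $-M$ and drift $\eta^2[1,1,1]-M[0,\eta,2\eta]$. With masses $1$ and $(1+\eta/2)/M$, the drift is positive semidefinite and the payoff is $-(1+\eta/2)$. Let $M\to\infty$.

**Squared loss.** Put $r=1-p$ and $\tilde r=1-\tilde p$, so that $f=(r^2-\tilde r^2)/2$. Define
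$$\kappa=1-\frac\omega2,\qquad\tilde\kappa=1-\frac\eta2,\qquad\lambda=\frac1\omega-\frac1\eta,\qquad\mu=\frac1\omega+\frac1\eta-1.$$
Expanding squares, one round changes four quadratic forms by the following amounts:
$$\begin{aligned}
\|x\|^2&:\quad 2\omega(r-\kappa r^2),&&(3)\\
\|\tilde x\|^2&:\quad 2\eta(\tilde r-\tilde\kappa\tilde r^2),&&(4)\\
\|x/\omega-\tilde x/\eta\|^2&:\quad 2\lambda(r-\tilde r)-2\lambda f-\mu(r-\tilde r)^2,&&(5)\\
\|x-\tilde x\|^2&:\quad -2(\omega r-\eta\tilde r)(\kappa r-\tilde\kappa\tilde r).&&(6)
\end{aligned}$$

*The value of $\Gamma^+$.* Adding $1/(2\lambda)$ times (5) to $f$ gives
$$(r-\tilde r)-\frac\mu{2\lambda}(r-\tilde r)^2\le\frac\lambda{2\mu}=\frac{\eta-\omega}{2(\eta+\omega-\eta\omega)}.$$
This is the upper bound.

For the lower bound, let $\rho=\lambda/\mu$, so that $\frac{1+\rho}2=\frac\kappa{\omega\mu}$ and $\frac{1-\rho}2=\frac{\tilde\kappa}{\eta\mu}$. Take with equal probability the two rounds
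$$(r,\tilde r)=\Big(\frac{1+\rho}2,\frac{1-\rho}2\Big)\pm(v,v),\qquad v^2=\frac{\omega\mu-\kappa^2}{(\omega\mu)^2}.\tag{7}$$
The number $v$ is real because $\omega\mu-\kappa^2=\omega/\eta-\omega^2/4>0$. We obtain
$$\mathbb Er^2=\frac1{\omega\mu},\qquad \mathbb Ef=\frac\rho2,\qquad \mathbb E\tilde r^2=\frac1{\omega\mu}-\rho=\frac1{\eta\mu}.$$
Hence (3), (4) and (5) all have mean zero. These three forms span the symmetric $2\times2$ matrices, so $\mathbb ED=0$ and $\Gamma^+\ge\rho/2$.

*The value of $\Gamma^-$.* Take a distribution with $\mathbb ED\succeq0$, and let $R=(\mathbb Er^2)^{1/2}$ and $\tilde R=(\mathbb E\tilde r^2)^{1/2}$. By the Cauchy–Schwarz inequality, (4) gives $\tilde R\le1/\tilde\kappa$, and (6) gives
$$(\omega R-\eta\tilde R)(\kappa R-\tilde\kappa\tilde R)\le0.$$
Since $\tilde\kappa/\kappa<1<\eta/\omega$, it follows that $R\ge\tilde\kappa\tilde R/\kappa$. Therefore
$$-\mathbb Ef\le\frac{\tilde R^2}2\Big(1-\frac{\tilde\kappa^2}{\kappa^2}\Big)\le\frac1{2\tilde\kappa^2}-\frac1{2\kappa^2}.$$
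The single round $(r,\tilde r)=(1/\kappa,1/\tilde\kappa)$ attains this value. It has $\mathbf p+\mathbf s=-\mathbf p$, so its drift is zero.

**Logistic loss.** *Upper bounds.* Both steps have the form $s=\eta\nu$, where $\nu=\sigma(y)$ for some $y\in[p,p+\eta]$. For IWA this is the mean value theorem. We use no other property of the two rules, so the argument bounds both $\Gamma^+$ and $\Gamma^-$.

Let $m=p+s/2$, so that $|m-y|\le\eta$, and define $\tilde\nu,\tilde y,\tilde m$ likewise. From (2),
$$F=f+\frac{(\nu-k\tilde\nu)(m-k\tilde m)}\epsilon=f+\nu m-k\tilde\nu\tilde m+\frac2\eta(\nu-\tilde\nu)(m-\tilde m).$$
Define $\phi(y)=\hat\ell(y)+y\sigma(y)$. Then $\phi'(y)=-y\hat\ell''(y)$ and $\phi\le\ln2$. Also let $J=|\nu-\tilde\nu|\,|y-\tilde y|$, which equals $-(\nu-\tilde\nu)(y-\tilde y)$ because $\sigma$ decreases.

We have $\hat\ell(p)\le\hat\ell(y)+\eta$ and $\hat\ell(\tilde p)\ge k\hat\ell(\tilde y)$. Replacing $m,\tilde m$ by $y,\tilde y$ thus gives
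$$F\le3\eta+\epsilon\ln2+\phi(y)-\phi(\tilde y)+4|\nu-\tilde\nu|-\frac{2J}\eta.$$
Let $I$ be the interval between $y$ and $\tilde y$. Since $(|v|+4)^2\hat\ell''(v)\le(|v|+4)^2e^{-|v|}\le16$, the Cauchy–Schwarz inequality yields
$$\phi(y)-\phi(\tilde y)+4|\nu-\tilde\nu|\le\int_I(|v|+4)\hat\ell''(v)\,dv\le\Big(16|I|\int_I\hat\ell''\Big)^{1/2}=4\sqrt J.$$
Finally, $4\sqrt J-2J/\eta\le2\eta$ and $\epsilon\le\eta/2$. Hence $F\le6\eta$.

*Lower bound on $\Gamma^+$.* Starting from $0$, repeat one feature $n=\lceil2/\eta\rceil\le3/\eta$ times. All margins stay in $[0,3/2]$, where $\sigma\ge1/6$ and $1/7\le\hat\ell''\le1/4$. Along the flow, the speed decreases at rate $\hat\ell''\sigma\ge1/42$, so $\eta\sigma(p_t)-S(p_t)\ge\eta^2/84$.

By induction, $w_t=\tilde p_t-p_t$ is nonnegative and satisfies
$$w_{t+1}\ge(1-\eta/4)w_t+\eta^2/84.$$
As $(1-\eta/4)^n\ge1/4$, we get $w_t\ge(t-1)\eta^2/336$. Each payoff is at least $w_t/6$, so the list has total payoff at least $\eta^2n(n-1)/4032\ge1/2016$. Repeating this list of rounds gives
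$$\sup_{q_1,\dots,q_T}\Delta_T\ge\frac1{2016}\Big\lfloor\frac{\eta T}3\Big\rfloor.\tag{8}$$

*Lower bound on $\Gamma^-$.* Use the coordinates $(\tilde x,(\tilde x-x)/\eta)$, and fix margins $(\tilde p,\xi)$ in them. Evaluate $\sigma$ and $\hat\ell''$ at $\tilde p$, and set $\zeta=\hat\ell''\cdot(\sigma/2-\xi)$. A Taylor expansion gives $\tilde s-s=\eta^2\zeta+O(\eta^3)$. Hence, as $\eta\to0$,
$$f/\eta\to\sigma\xi,\qquad D/\eta\to[\,2\tilde p\sigma,\ \sigma\xi+\tilde p\zeta,\ 2\xi\zeta\,].$$

Give mass $1$ to the round $(1,\sigma(1)/4)$. It has $\zeta=\zeta_1>0$. Its limiting drift has a positive diagonal and off-diagonal entry $\beta=\sigma(1)^2/4+\zeta_1$. Give mass $\beta/M^2$ to the round $(-M,-M^2)$. As $M\to\infty$, this second round contributes $[0,-\beta,0]$ to the limiting drift and $-\beta$ to the limiting payoff.

So, for a large fixed $M$, the total limiting drift is positive definite and the total limiting payoff is below $-\zeta_1/2$. Both properties persist for all small $\eta$, which gives $\Gamma^-=\Omega(\eta)$.

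**Exponential loss.** For every $P\succeq0$, we have $\pm f+\langle P,D\rangle\ge\pm f-\mathbf p^\top P\mathbf p$. This is unbounded above along $(-M,0)$ for the plus sign, and along $(0,-M)$ for the minus sign. This completes the proof of Theorem 3.4. ∎

For the squared loss, the gain certified by (1) is $\delta_t=(\frac38+O(\eta))\eta^2r_t^2$. It has the same order as the largest true gain $\Gamma^-$, whereas $\Gamma^+$ is larger by a factor of order $1/\eta$. Our proof used only $0<\omega<\eta\le1$, so it also applies to the implicit update, where $\omega=\eta/(1+\eta)$. There it gives $\Gamma^+=\eta/4$. For small $\eta$, minimizing $H_t$ exactly thus doubles the possible loss.

## 4. Finite Horizons and Other Updates

The lower bounds of Theorem 3.1 fix $\eta$ and let $T$ grow. We now allow $\eta$ to depend on $T$. The logistic loss is already covered by (8). Below, $c,C,\eta_0$ are positive absolute constants.

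**Theorem 4.1.** *For the squared loss, all $\eta\le\eta_0$ and all $T$,*
$$\Gamma^+T-C\le\sup_{q_1,\dots,q_T}\Delta_T\le\Gamma^+T.$$
*In particular, at $\eta=1/\sqrt T$ the supremum is $\sqrt T/8+O(1)$, while every sequence has $\Delta_T\ge-1/4-o(1)$.*

*Proof.* Only the first inequality needs proof. Use the coordinates $(\tilde x,(\tilde x-x)/\eta)$. Repeating one feature $n$ times from $0$ gives nonnegative payoffs and the drift $v_nv_n^\top$, where
$$v_n=\Big(1-(1-\eta)^n,\ \frac{e^{-\eta n}-(1-\eta)^n}\eta\Big)^\top.$$
If $\eta\to0$ and $\eta n\to\tau$, then $v_n\to(1-e^{-\tau},\tau e^{-\tau}/2)^\top$. The limits for $\tau=1$ and $\tau=2$ are linearly independent. So, for small $\eta$, the two lists together form a seed of length $O(1/\eta)$ with drift at least $cI$.

In these coordinates, the margins and steps of the rounds (7) are bounded as $\eta\to0$, because $\rho=O(\eta)$ and $v=O(1)$. A constant number of seeds therefore makes this pair of rounds playable. Repeat it until time $T$. At most $O(1/\eta)$ rounds are spent on seeds, which forfeits $O(\Gamma^+/\eta)=O(1)$. An incomplete last pair also costs $O(1)$. ∎

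For the hinge loss, the lower bound applies to every learner in the framework.

**Theorem 4.2.** *Let $\eta\le1/3$ and $T\ge C/\eta$.*

*(a) For IWA, there are $T$ hinge losses on which OGD pays at most $C/\eta$ in total and*
$$\Delta_T\ge c\min(T,\eta T^{3/2}).$$
*This order is optimal: every sequence has $\Delta_T\le\min(T,\sqrt3\,\eta T^{3/2})$.*

*(b) Consider any generalized implicit learner, possibly randomized and history dependent. Suppose that, after some history, its iterate differs from that of OGD. Then there are $T$ further losses $h_t(1-\langle q_t,x\rangle)_+$, with $\|q_t\|=1$ and $h_t\in\{1/2,1\}$, on which OGD pays at most $C/\eta$ and the learner pays at least $c\min(T,\eta T^{3/2})$ more than OGD.*

The construction uses only rounds in which the framework leaves no choice.

**Lemma 4.3.** *On such a weighted hinge loss, if $p_t>1$ or $p_t\le1-\eta h_t$, then every generalized implicit learner takes $z_t=g_t$.*

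*Proof.* In both cases $g_t\in\partial\ell_t(x_t-\eta g_t)$. Equivalently, $x_t-\eta g_t\in\partial\ell_t^\star(g_t)$, which says that $0\in\partial H_t(g_t)$. Since $H_t$ is strictly convex, $g_t$ is its only minimizer. ∎

*Proof of Theorem 4.2.* We start with (b), in the coordinates $(\tilde x,\tilde x-x)$. For a small $\tau>0$, use the following rounds:

- $\mathsf A$: $\ p=1-\eta/2$, $\ \tilde p=1+\tau$, $\ h=1/2$.
- $\mathsf B$: $\ p=1+\tau$, $\ \tilde p=1-\tau$, $\ h=1$.
- $\mathsf C(a)$, for $a\ge\eta$: $\ p=1-a$, $\ \tilde p=1-\tau$, $\ h=1$.

By Lemma 4.3, the learner's steps are $\eta/2$, $0$ and $\eta$. As $\tau\to0$, the drifts tend to those of $\mathsf A(\eta/2)$, $\mathsf B(0)$ and $\mathsf C(a)$ in Section 3.1. OGD pays at most $\tau$ in each of these rounds.

**Step 1: creating room.** Let $j=\lfloor1/\eta\rfloor$. Consider the list with unit weights and equal margins $p=\tilde p=0,\eta,\dots,(j-1)\eta$. By Lemma 4.3, both algorithms take steps $\eta$, and they pay the same. The list is playable from $0$ and has drift $[(j\eta)^2,0,0]\succeq[4/9,0,0]$.

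Play it $75$ times, at a cost of at most $75/\eta$. If $G_0$ is the initial Gram matrix, the new one is at least
$$G_*+[32,0,0],\qquad G_*\triangleq G_0+[1,0,0].$$
The initial iterates differ, so $(G_0)_{22}>0$ and hence $G_*\succ0$.

It now suffices to construct the remaining list at $\tau=0$ and show that it is playable from $[32,0,0]$. Since the list is finite, the slack $G_*$ makes it playable for all sufficiently small $\tau>0$.

**Step 2: separating the iterates.** Play $\mathsf B$ sixteen times. This is playable from $[32,0,0]$ and leads to
$$16\,[\,1+(1+\eta)^2,\ \eta(1+\eta),\ \eta^2\,]\succeq4\,[1,0,\eta^2].$$
The inequality holds because $[1+(1+\eta)^2,\,1+\eta,\,1]$ has determinant $1$ and trace at most $4$.

**Step 3: two cycles.** Let $n$ be a positive integer with $a\triangleq(1-\eta)/n\ge\eta$. Consider two lists:

- $\mathcal L_1$ consists of one $\mathsf B$ followed by two $\mathsf A$. Its drift is $[2\eta+\eta^2,\ \eta^2,\ \eta^2/2]\succeq[0,0,\eta^2/4]$.
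- $\mathcal L_2$ consists of one $\mathsf B$, then four $\mathsf A$, then $n$ copies of $\mathsf C(a)$. Its drift is $[(n+1)(2\eta+\eta^2),\,0,\,0]\succeq0$.

In both lists, each partial sum of drifts has a nonnegative diagonal and an off-diagonal entry of absolute value at most $2\eta$. It is therefore at least $-2[1,0,\eta^2]$. Moreover, margins $\mathbf p=(1,a')^\top$ satisfy $\mathbf p\mathbf p^\top\preceq2[1,0,a'^2]$. Hence $\mathcal L_1$ is playable from $4[1,0,\eta^2]$, and $\mathcal L_2$ is playable from $4[1,0,a^2]$.

Repeat $\mathcal L_1$ exactly $N=\lfloor T/12\rfloor$ times, where $N\ge64$ for large $C$. The Gram matrix is then at least $4[1,0,N\eta^2/16]$. Set
$$a_0=\min(1-\eta,\ \eta\sqrt N/4)\ge2\eta,\qquad n=\lceil(1-\eta)/a_0\rceil.$$
Then $\eta\le a_0/2\le a\le a_0$, so $\mathcal L_2$ can be repeated until time $T$.

**Step 4: counting the losses.** For large $C$, Steps 1 and 2 take at most $T/4$ rounds, and so do the copies of $\mathcal L_1$. One copy of $\mathcal L_2$ has length $n+5\le1/\eta+5\le T/4$. Complete copies of $\mathcal L_2$ thus fill at least $T/4$ rounds.

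In each copy, the learner pays at least $na$ over at most $6n$ rounds. Its excess loss is therefore at least $a_0T/48-\tau T$. Taking $\tau$ small proves (b).

For (a), play the list of Step 1 three times from the origin, followed by the round $p=\tilde p=1-\eta/2$. The two algorithms pay the same, and their iterates now differ. Apply the construction above to the remaining rounds. In round $\mathsf A$, IWA takes the step $\eta/2$ also when $h=1$, so no weights are needed.

For the upper bound, one round changes $\|\tilde x-x\|^2$ by $2(\tilde s-s)(\tilde p-p)+(\tilde s-s)^2$. If $\tilde s>s$, then $\tilde p\le1$ and $p>1-\eta$. If $\tilde s<s$, then $\tilde p\ge1>p$. In both cases the change is at most $3\eta^2$. So the iterates stay within distance $\eta\sqrt{3T}$, and $\Delta_T\le\sqrt3\,\eta T^{3/2}$ because the losses are $1$-Lipschitz. The bound $\Delta_T\le T$ follows from Theorem 3.4. ∎

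Theorem 4.2 is consistent with (1). At $\eta=1/\sqrt T$, IWA still has regret $O(\sqrt T)$ against bounded comparators, while OGD has negative linear regret against them.

The sequences above depend on the common learning rate. Our last example is simpler and uses a comparator of norm $\sqrt T$. It shows that retuning IWA need not help, and that even the two bounds (1), each evaluated on its own trajectory, are not ordered.

**Theorem 4.4.** *For every $T\ge3$, there are $T$ hinge losses with unit features in $\mathbb R^2$, and a comparator $u$ with zero loss, with the following properties. OGD with $\eta=2\sqrt T$ has regret $1$, and its bound (1) is at most $\frac54\sqrt T$. IWA with any sequence of learning rates has regret at least $\frac12(T-2)(1-1/\sqrt T)$.*

*Proof.* Let $\gamma=1/\sqrt T$ and $u=(1/\gamma,0)$. Take $q_1=(1,0)$, and $q_t=(\gamma,(-1)^t\sqrt{1-\gamma^2})$ for $t\ge2$. After the first round, OGD has margin $2$ and never moves. Its bound is at most $\|u\|^2/(2\eta)+\eta/2=\frac54\sqrt T$.

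Let $L$ be the total loss of IWA. We may assume $L\le(1-\gamma)T$, since otherwise the claim holds. For any learning rates, the steps satisfy $0\le s_t\le\ell_t(x_t)$. So the first coordinate of $x_t$ never exceeds $1+\gamma L$. For $t\ge2$ we have $\langle q_t,q_{t+1}\rangle\le0$, and hence
$$p_t+p_{t+1}=\langle q_t+q_{t+1},x_t\rangle+s_t\langle q_t,q_{t+1}\rangle\le2\gamma(1+\gamma L).$$
Each such pair of rounds costs at least $2(1-\gamma-L/T)$. There are at least $(T-2)/2$ disjoint pairs, so $L\ge(T-2)(1-\gamma)-L$. ∎

## 5. Conclusion

The per-round advantage of IWA proved by Chen & Orabona (2023b) cannot be upgraded to an advantage in regret for any of the four losses considered. For the squared and logistic losses, IWA stays within $O(\eta T)$ of OGD, and this order is tight. For the hinge loss, no generalized implicit learner other than OGD can guarantee an excess of $o(T)$.

Our upper bounds assume unit-norm features, unit weights and a constant learning rate, and we have not determined the leading constants for the logistic loss. Our examples are adversarial, so they do not conflict with the good performance of IWA on shuffled data. They show that a proof that IWA always pays less than OGD must make assumptions on the data.

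## References

Attia, A. and Koren, T. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021. arXiv:2102.02167.

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020. arXiv:2006.06914.

Campolongo, N. and Orabona, F. Temporal variability in implicit online learning. *NeurIPS*, 2020.

Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.

Chen, K. and Orabona, F. Generalized implicit follow-the-regularized-leader. *ICML*, 2023a. arXiv:2306.00201.

Chen, K. and Orabona, F. Implicit interpretation of importance weight aware updates. arXiv:2307.11955, 2023b.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., and Singer, Y. Online passive-aggressive algorithms. *JMLR*, 2006.

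Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

Hassibi, B., Sayed, A. H., and Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.

Kapralov, M. and Panigrahy, R. Prediction strategies without loss. *NeurIPS*, 2011. arXiv:1008.3672.

Karampatziakis, N. and Langford, J. Online importance weight aware updates. *UAI*, 2011. arXiv:1011.1576.

Kulis, B. and Bartlett, P. L. Implicit online learning. *ICML*, 2010.

Mayo, J. J. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

McMahan, H. B. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.

Megretski, A. and Treil, S. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 1993.
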